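# Majority Sentiment Detection Need Not Have a Critical Connection Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the error of majority sentiment detection depends on the connection strength of a ferromagnetic Ising network with no external field, at a fixed level of measurement noise. On the complete graph, one critical strength separates inaccurate from accurate detection. We show that general networks have no such threshold, and we determine what can happen instead. From any strength at which detection is asymptotically accurate onward, the possible limiting error curves of the majority vote and of the optimal detector are exactly the pairs of Baire class one functions $f,f^*$ with $0\le f^*\le f\le 1/4$ and $f^*$ vanishing at that strength. The sets of strengths at which the two detectors are accurate can be any nested pair of $F_{\sigma\delta}$ sets, and any single such set is realized by trees. For $n$ users, the vote error changes by a fixed amount at most $O(\sqrt n)$ times as edges are added or the strength grows. This order is attained by adding edges, and a single planar graph can lose and regain accuracy polynomially often as the strength grows.

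## I. Introduction

Tong and Negi [1] asked whether the majority sentiment of a social network can be recovered from noisy readings of its users. Following [2], they modeled the sentiments by an Ising prior with connection strength $\theta$. They showed that the majority vote of the readings is never asymptotically accurate on the empty graph or the chain. On the complete graph it is inaccurate below a critical strength and accurate above it, and they attribute this transition to the network and not to the detector. A sequel [3] treats supermajorities and external influence.

These examples suggest that every network has a critical strength, possibly zero or infinite. Griffiths' inequality points the same way, since all correlations increase with $\theta$. In this paper we ask whether this is so. *Can stronger ties destroy accurate detection, and if they can, in what patterns and how often?*

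The mechanism is simple. Two ordered camps may hold opposite sentiments, and the majority is hard to detect when their weights cancel. Both weights increase with $\theta$, but their difference need not be monotone. We determine how much freedom this leaves.

- **Error curves.** After detection has become accurate at some strength, the limiting error stays at most $1/4$. Apart from this ceiling and the optimality of the maximum a posteriori (MAP) detector, the limiting error curves of the vote and the MAP detector can be any pointwise limits of continuous functions (Theorem 1).
- **Accurate phases.** The two sets of accurate strengths can be any nested pair of $F_{\sigma\delta}$ sets (Theorem 2). For example, the vote can be accurate exactly at rational $\theta$ while the MAP detector is always accurate. Any one such set is realized for both detectors by trees and, within the range $\tanh\theta>1/2$, by graphs of maximum degree four (Proposition 3).
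- **Number of transitions.** As a network of $n$ users gains edges or strength, the vote error swings by a fixed amount $O(\sqrt n)$ times at most (Theorem 3). Adding edges attains this order. On a fixed graph, increasing $\theta$ alone can produce $n^{c}$ swings for some $c>0$ (Proposition 4).

Multiple transitions are known in other settings. Re-entrant phases occur in Ising models with random couplings of both signs [4], [5]. A continuous-spin model can have infinitely many first-order transitions [6]. For continuous potentials on a shift space, transitions can be placed at prescribed temperatures [7], [8]. Those results concern the thermodynamic phase of a system with competing or specially designed interactions. Here all edges have the same positive coupling and all correlations are monotone in $\theta$. We are not aware of an earlier result on re-entrance in this detection problem.

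Section II sets up the model and gives a first example. Section III states the general theorems and proves the bounds that hold for all networks. Section IV constructs the networks. Section V evaluates the first example, and Section VI concludes.

## II. System Model

### A. Network and detectors

Let $G=(V_G,E_G)$ be a simple graph on an odd number $n$ of users. Let $\theta>0$ and $t=\tanh\theta$. The sentiments $\mathbf X\in\{-1,1\}^n$ have the law
$$
\mathbb P(\mathbf x)\propto\exp\Big(\theta\sum_{ij\in E_G}x_ix_j\Big).
$$
Counting each edge twice, as the adjacency matrix in [1] does, only rescales $\theta$. The readings $\mathbf Y$ are obtained by flipping each $X_i$ independently with a fixed probability $p\in(0,1/2)$. Put
$$
S=\sum_iX_i,\qquad \rho=1-2p,\qquad \kappa=\frac{\rho}{\sqrt{1-\rho^2}},\qquad \lambda=\frac{1-p}{p}.
$$

The target is $\operatorname{sign}S$. The *vote* outputs $\operatorname{sign}\sum_iY_i$ and has error probability $P_e(G,\theta)$. The *MAP detector* knows $G,\theta,p$ and has error probability $P_e^*(G,\theta)\le P_e(G,\theta)$. Both errors are continuous in $\theta$, the second being a minimum over finitely many detectors. For a sequence $(G_n)$, a detector is *accurate at $\theta$* if its error tends to zero.

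For two networks on the same users, write $(G,\theta)\preceq(G',\theta')$ if $G\subseteq G'$ and $\theta\le\theta'$. We use two standard facts.

**(F1)** There is a random partition $\Pi$ of the users such that $\mathbf X$ is obtained by giving its blocks independent fair signs. If $(G,\theta)\preceq(G',\theta')$, the partitions can be coupled so that $\Pi'$ is coarser than $\Pi$. These are the random-cluster representation and its comparison inequality [9]. Consequently every expected product of spins is nondecreasing under $\preceq$, and so is the susceptibility
$$
\chi=\frac{\mathbb ES^2}{n}=\frac1n\,\mathbb E\sum_{C\in\Pi}|C|^2\ \ge 1 .
$$

**(F2)** Suppose a subgraph meets the rest of $G$ only in a vertex $v$. Then the products $X_iX_v$ over the subgraph are independent of the spins in the rest, and each part has the law it would have alone. In particular, the products $X_iX_j$ across bridges are independent with mean $t$.

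### B. Two error estimates

Let $Q$ be the standard normal tail function. The first lemma is essentially contained in [1].

**Lemma 1.** *Given $\mathbf X$, the vote errs with a probability $h_n(S)$ satisfying*
$$
h_n(s)\le\tfrac12,\qquad h_n(s)\le e^{-\rho^2s^2/2n},\qquad \big|h_n(s)-Q(\kappa|s|/\sqrt n)\big|\le C_p/\sqrt n .
$$

*Proof.* Suppose $S=s>0$. Replacing the readings of $s$ positive users by fair signs makes $\sum Y_i$ stochastically smaller and symmetric, which gives the first bound. The readings are independent, and their sum has mean $\rho s$ and variance $(1-\rho^2)n$. The other bounds are the Hoeffding and Berry–Esseen inequalities. ∎

**Lemma 2.** *Let $I$ be a nonempty set of pairwise nonadjacent users of degree at most $d$. Let $\mathcal F$ be generated by $\mathbf Y$ and the spins outside $I$. Put $\mu=\mathbb E[S\mid\mathcal F]$ and $V=\operatorname{Var}(S\mid\mathcal F)$.*

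*(a) We have $V\ge|I|e^{-2d\theta}/\lambda$ and*
$$
P_e^*\ge\mathbb E\Big[\big(Q(|\mu|/\sqrt V)-2/\sqrt V\big)_+\Big].
$$

*(b) Suppose $|I|\ge n/4$, $d\theta\le b$ and $\mathbb P(|S|\le B\sqrt n)\ge1/4$. Then $P_e^*\ge\gamma(B,b,p)>0$ for all $n\ge n_0(B,b,p)$.*

*Proof.* Given $\mathcal F$, the spins in $I$ are independent. Each sees a field of size at most $d\theta+\frac12\log\lambda$, so its variance is at least $e^{-2d\theta}/\lambda$. A detector that knows $\mathcal F$ errs with conditional probability at least the smaller of $\mathbb P(S>0\mid\mathcal F)$ and $\mathbb P(S<0\mid\mathcal F)$. The Berry–Esseen inequality now gives (a).

For (b), note that $\mathbb E(S-\mu)^2\le n$. Hence $|\mu|\le(B+3)\sqrt n$ with probability at least $1/4-1/9$. Since $V\ge ne^{-2b}/(4\lambda)$, part (a) applies. ∎

### C. A tree that fails at exactly one strength

Give a user $u$ a set of $3L$ leaves, and give a user $v$ a set of $2L$ pendant paths with two edges each. Join $u$ and $v$ by a path of length $L^{1/4}+O(1)$, chosen so that $n$ is odd.

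**Proposition 1.** *As $L\to\infty$, both detectors are accurate if $t\ne1/2$, and neither is accurate if $t=1/2$. In the latter case*
$$
\lim P_e=\frac1{2\pi}\operatorname{arccot}\Big(\kappa\sqrt{57/56}\Big).
$$

*Proof.* By (F2), $X_u$ and $X_v$ are asymptotically independent. Given them, $S$ has variance $O(n)$ and mean
$$
3LtX_u+2L(t+t^2)X_v+o(\sqrt n).
$$
This mean has order $n$ unless $X_u\neq X_v$ and $t=1/2$. So Lemma 1 gives accuracy for $t\neq1/2$.

In the exceptional case a leaf has variance $3/4$ and a pendant path has variance $39/16$. Since $n\sim7L$, the variable $S/\sqrt n$ converges to $N(0,57/56)$. The formula follows from Lemma 1 and the identity $\mathbb E\,Q(a|Z|)=\pi^{-1}\operatorname{arccot}a$ for standard normal $Z$. Lemma 2(b), applied to the leaves of $u$, handles the MAP detector. ∎

## III. Error Probability on General Networks

A function has *Baire class one* if it is a pointwise limit of continuous functions. A set is $F_{\sigma\delta}$ if it is a countable intersection of countable unions of closed sets. Graph sequences are indexed by all sufficiently large odd $n$.

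**Theorem 1.**

*(a) If the MAP detector is accurate at $\theta_0$ for $(G_n)$, then $\limsup_nP_e(G_n,\theta)\le1/4$ for every $\theta\ge\theta_0$.*

*(b) Let $f,f^*$ be Baire class one functions on $(0,\infty)$ with $0\le f^*\le f\le1/4$. There are connected graphs $G_n$ such that, for every $\theta>0$,*
$$
P_e(G_n,\theta)\to f(\theta),\qquad P_e^*(G_n,\theta)\to f^*(\theta).
$$

Together the two parts give a characterization. Functions $f,f^*$ on $[\theta_0,\infty)$ with $f^*(\theta_0)=0$ are the limiting error curves of some graph sequence *if and only if* they have Baire class one and satisfy $0\le f^*\le f\le1/4$. To apply (b), extend them by constants to the left of $\theta_0$.

**Theorem 2.** *For any graph sequence, the sets $\mathcal A\subseteq\mathcal A^*$ of strengths at which the vote and the MAP detector are accurate are $F_{\sigma\delta}$. Conversely, every nested pair of $F_{\sigma\delta}$ subsets of $(0,\infty)$ arises from a sequence of connected graphs.*

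**Theorem 3.** *For each $\gamma>0$ there is $C=C(\gamma,p)$ such that the following holds for all large $n$. In any chain*
$$
(G^0,\theta_0)\preceq(G^1,\theta_1)\preceq\dots\preceq(G^r,\theta_r)
$$
*of networks on $n$ users, at most $C\sqrt n$ steps change $P_e$ by $\gamma$ or more.*

We prove Theorem 1(a) and Theorem 3 here. The other statements are proved in Section IV-A.

*Proof of Theorem 1(a).* **Step 1: accuracy forces $\chi\to\infty$ at $\theta_0$.** Suppose that $\chi\le K$ along a subsequence. With probability at least $1/2$ we have $\sum_C|C|^2\le2Kn$. On this event at least $n/2$ users lie in blocks of size at most $4K$, so there are at least $n/(8K)$ such blocks.

Generate the noise by erasing each user with probability $2p$ and giving each erased user a fresh fair reading. Call a block *hidden* if it has size at most $4K$ and all its users are erased. Given $\Pi$ in the above event, there are at least $cn$ hidden blocks with probability tending to one, where $c=(2p)^{4K}/(16K)$.

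Reveal to the detector $\Pi$, the erasures, and the signs of all blocks that are not hidden. Write $S=U+W$, where $U$ is the sum over hidden blocks. The readings carry no further information about $U$, which is symmetric. So the error is at least $\frac12\mathbb P(|U|>|W|)$.

Given $\Pi$ and the erasures, $U$ and $W$ are independent. Chebyshev's inequality gives $|W|\le2\sqrt{Kn}$ with probability at least $1/2$. The Berry–Esseen inequality gives $|U|>2\sqrt{Kn}$ with probability at least $2Q(2\sqrt{K/c})-o(1)$. Thus $P_e^*$ stays bounded away from zero along the subsequence, a contradiction.

**Step 2: large $\chi$ forces error at most $1/4$.** By (F1), $\chi\to\infty$ at every $\theta\ge\theta_0$. The Lee–Yang theorem [10] says that $\varphi(u)=\mathbb E\cos(uS)$ has only real zeros. As in Newman [11], Hadamard's factorization gives
$$
\varphi(u)=\prod_j\big(1-u^2/u_j^2\big),\qquad 0<u_1\le u_2\le\cdots,\qquad \sum_ju_j^{-2}=\chi n/2 .
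$$
Hence $\varphi(u)\le e^{-\chi nu^2/2}$ on $[0,u_1]$. At the point $u=\min(u_1,\chi^{-1/4}n^{-1/2})$ we therefore have $\varphi(u)\le e^{-\sqrt\chi/2}$.

Let $q=\mathbb P(|S|\le\chi^{1/8}\sqrt n)$. At the same point,
$$
\varphi(u)\ge q\cos(\chi^{-1/8})-(1-q).
$$
It follows that $q\le1/2+o(1)$. By Lemma 1,
$$
P_e\le q/2+e^{-\rho^2\chi^{1/4}/2}\le1/4+o(1).\qquad∎
$$

The next proof uses a monotone potential that pays for every change in the error.

*Proof of Theorem 3.* Choose a smooth function $g$ within $\gamma/8$ of $Q(\kappa|\cdot|)$, with $|g|,|g'|,|g''|\le K$ for some $K=K(\gamma,p)$. By Lemma 1, for large $n$, every step being counted changes $\mathbb Eg(S/\sqrt n)$ by at least $\gamma/2$.

For a partition $\Pi$, put
$$
H(\Pi)=\mathbb E\big[g(S/\sqrt n)\mid\Pi\big],\qquad \Phi(\Pi)=\sum_{C\in\Pi}w\big(|C|/\sqrt n\big),\qquad w(x)=\frac{x}{1+x}.
$$
Note that $0\le\Phi\le\sqrt n$.

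Merge two blocks of sizes $\alpha\sqrt n$ and $\beta\sqrt n$, and let $R\sqrt n$ be the sum over the other blocks. Then $H$ changes by
$$
\tfrac14\,\mathbb E\big[g(R+\alpha+\beta)-g(R+\alpha-\beta)-g(R-\alpha+\beta)+g(R-\alpha-\beta)\big].
$$
In absolute value this is at most $K\min(1,\alpha,\beta,\alpha\beta)\le4Kw(\alpha)w(\beta)$. Meanwhile $\Phi$ decreases by
$$
w(\alpha)+w(\beta)-w(\alpha+\beta)=w(\alpha)w(\beta)\,\frac{2+\alpha+\beta}{1+\alpha+\beta}\ge w(\alpha)w(\beta).
$$

Every coarsening is a sequence of merges. So (F1) gives, for any two consecutive networks in the chain,
$$
\big|\mathbb EH(\Pi)-\mathbb EH(\Pi')\big|\le4K\big(\mathbb E\Phi(\Pi)-\mathbb E\Phi(\Pi')\big).
$$
The right sides sum to at most $4K\sqrt n$. At most $8K\sqrt n/\gamma$ steps can therefore be counted. ∎

## IV. Network Examples

Throughout this section, $o_P(\cdot)$ denotes an estimate in probability as $n\to\infty$ that is uniform in $\theta$ on the compact interval under consideration.

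### A. Two camps with switches

**Proposition 2.** *Let $0<a<b$ and $\varepsilon>0$. Let $F,F^*$ be continuous on $[a,b]$ with $0\le F^*\le F\le1/4$. For every large odd $n$ there is a connected graph $G$ on $n$ users such that, on $[a,b]$,*
$$
|P_e(G,\cdot)-F|\le\varepsilon,\qquad |P_e^*(G,\cdot)-F^*|\le\varepsilon .
$$

The graph has two equal camps, which are opposed half of the time. Their tie can be broken by special users called switches. A switch of type 1 breaks it by a margin that both detectors can exploit. A switch of type 2 breaks it by a margin that only the MAP detector can exploit. Each switch matters only in a short range of $\theta$.

*Proof.* After a small perturbation we may assume $F^*>0$. Put
$$
\Lambda_1=-\log(4F)\ge0,\qquad\Lambda_2=\log(F/F^*)\ge0,
$$
and extend these functions by constants to $[a/2,a]$. Let $k$ be a large integer, and set $d=k^4$ and $\ell=k^7$.

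**Step 1: the graph.** There are a left camp and a right camp. Each has $d$ *hubs* and $N$ *followers*, and each follower is adjacent to all hubs of its camp.

For each $\tau\in k^{-2}\mathbb Z\cap[a/2,b]$ and each $i\in\{1,2\}$, add
$$
\Big\lceil\tfrac2k\Lambda_i(\tau)e^{2k\tau}\Big\rceil
$$
*switches of type $i$ and label $\tau$*. Each is adjacent to $k$ left hubs. For large $k$ there are at most $e^{3kb}$ switches in all. Assign them the weights
$$
w_{1,\tau}(\theta)=\Big(\frac{\tanh\theta}{\tanh\tau}\Big)^{\ell},\qquad w_{2,\tau}(\theta)=e^{-d\tau}\tanh^2\theta .
$$

Each weight has the form $ct^r$ with $r\ge2$, and we realize it by a rooted tree with $\lfloor cn^{1/4}\rfloor$ branches. A branch is a path of $r-1$ edges from the root whose far end carries $\lfloor n^{1/4}\rfloor$ leaves. By (F2), the branches are independent given the root, and their total variance is $O(n^{3/4})$. So the sum of spins over the tree is
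$$
\big(ct^rX_{\rm root}+o_P(1)\big)\sqrt n .
$$
Hang this tree on the switch, and hang a second copy on a right hub.

Finally, join a left hub to a right hub by a path of length $n^{1/4}+O(1)$. Choose this length and $N=n/2-O(\sqrt n)$ so that there are exactly $n$ users.

**Step 2: the limit $n\to\infty$ with $k$ fixed.** Two hubs of one camp have $N$ common neighbors. By (F1), their correlation is at least $\tanh(N\operatorname{artanh}t^2)$, which tends to one. So with probability tending to one, the hubs of each camp are unanimous, with signs $\sigma_L$ and $\sigma_R$. By (F2), these signs are asymptotically independent and fair.

Given unanimous hubs, the followers and switches dissent from their camps independently, with respective probabilities
$$
\delta=\frac1{1+e^{2d\theta}},\qquad\eta=\frac1{1+e^{2k\theta}} .
$$

If $\sigma_L=\sigma_R$, then $\sigma_RS/n\to1-2\delta$, and the vote is correct with probability tending to one. If $\sigma_L\ne\sigma_R$, then the tree of each nondissenting switch cancels its copy, and
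$$
\sigma_RS/\sqrt n=Z_n+W+o_P(1).\tag{1}
$$
Here $Z_n$ is the contribution of the followers. It has mean zero and converges to $N(0,4\delta(1-\delta))$. The variable $W$ is twice the total weight of the dissenting switches, and it is independent of $Z_n$.

**Step 3: the limit $k\to\infty$.** The estimates in this step are uniform in $\theta\in[a,b]$. Put $s=e^{-d\theta}$, so that $s^2/2\le\delta\le s^2$.

Call a switch *early* if $\tau\le\theta-k^{-2}/2$, and *late* if $\tau\ge\theta+k^{-2}/2$. The remaining switches share at most one label. Their expected number of dissenters is $O(1/k)$, so they may be ignored.

The expected number of early dissenters of type $i$ is
$$
\sum_{\tau\le\theta-k^{-2}/2}\frac2k\,\Lambda_i(\tau)\,e^{-2k(\theta-\tau)}+o(1)\ \longrightarrow\ \Lambda_i(\theta).
$$
Indeed, this is a Riemann sum of mesh $k^{-2}$ for an average of $\Lambda_i(\theta-x)$ against the density $2ke^{-2kx}$. Since $\eta\to0$, the probability that no early switch of type $i$ dissents tends to $e^{-\Lambda_i(\theta)}$. The two types are independent.

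The derivative of $\log\tanh$ is bounded below on $[a/2,b]$. So for some $c>0$ the weights satisfy the following bounds.

| | early | late |
|---|---|---|
| type 1 | $\ge e^{ck^5}$ | $\le e^{-ck^5}$ |
| type 2 | $\ge s\,e^{k^2/2}\tanh^2a$ | $\le s\,e^{-k^2/2}$ |

In addition, every weight of type 2 is at most $e^{-k^4a/2}$. Recall that there are at most $e^{3kb}$ switches, and that $s\ge e^{-k^4b}$. The total weight of the late switches is therefore $o(s)$, and the total weight of type 2 is $o(1)$.

Given that the camps are opposed, one of three cases occurs, up to probability $o(1)$.

1. An early switch of type 1 dissents. Then $W\to\infty$.
2. An early switch of type 2 dissents, but no early switch of type 1 does. Then $W/s\to\infty$ and $W\to0$.
3. No early switch dissents. Then $W/s\to0$.

Cases 2 and 3 together have limiting probability $e^{-\Lambda_1}$. Case 3 alone has limiting probability $e^{-\Lambda_1-\Lambda_2}$.

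**Step 4: the errors.** We take $n\to\infty$ and then $k\to\infty$. The standard deviation of $Z_n$ has order $s$, which tends to zero. By (1) and Lemma 1, the vote errs with limiting probability $0$ in case 1 and $1/2$ in cases 2 and 3. Hence
$$
P_e\to\tfrac12\cdot e^{-\Lambda_1}\cdot\tfrac12=F.
$$

To bound $P_e^*$ from above, take a vote among the right followers only. It returns $\sigma_R$ with probability tending to one. By (1), this answer is asymptotically correct in cases 1 and 2, and correct half of the time in case 3. It is also correct when the camps agree. Hence
$$
P_e^*\le\tfrac14e^{-\Lambda_1-\Lambda_2}+o(1)=F^*+o(1).
$$

For the lower bound, apply Lemma 2(a) with $I$ the set of all followers. It gives $V\ge2Ns^2/\lambda$. Given unanimous hubs, the posterior dissent probabilities of the followers are independent, have mean $\delta$, and are at most $\lambda\delta$. So for opposed camps, $\mathbb E[Z_n\mid\mathcal F]$ has mean zero and variance at most $4\lambda^2s^4$.

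In case 3, equation (1) now shows that $\mu/\sqrt V\to0$ in probability. The conditional error there is at least $1/2-o(1)$, and so $P_e^*\ge F^*-o(1)$. Choosing $k$ large and then $n$ large finishes the proof. ∎

*Proof of Theorem 1(b).* Choose continuous $F_j\to f$ and $F_j^*\to f^*$. By truncation we may assume $0\le F_j^*\le F_j\le1/4$. Apply Proposition 2 on $[1/j,j]$ with $\varepsilon=1/j$, and let it hold for $n\ge n_j$, where the $n_j$ are odd and strictly increasing. Use the $j$th construction for $n_j\le n<n_{j+1}$. ∎

For Theorem 2 we need a form of the Hahn–Sierpiński description of convergence sets [12, Section 23]. We include a proof.

**Lemma 3.** *For every $F_{\sigma\delta}$ set $\mathcal A\subseteq(0,\infty)$ there are continuous functions $g_j:(0,\infty)\to[0,1/4]$ such that $g_j(\theta)\to0$ exactly when $\theta\in\mathcal A$.*

*Proof.* First let $\mathcal A$ be an increasing union of closed sets $K_m$, $m\ge1$. Put $d_m=\min(1,\operatorname{dist}(\cdot,K_m))$ and
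$$
v_r=\sum_m\min\big(1,(r-m)_+d_m\big),\qquad r>0 .
$$
As $r\to\infty$, $v_r(\theta)$ is eventually a constant integer if $\theta\in\mathcal A$, and tends to infinity otherwise. Its slope in $r$ is at most $r$, so its increments along $r=j^{1/3}$ tend to zero. Thus $u_j=|\sin(\pi v_{j^{1/3}})|$ tends to zero on $\mathcal A$ and has upper limit one elsewhere.

For an intersection of such sets $\mathcal A_1,\mathcal A_2,\dots$, take $g_j=\sum_{i\ge1}2^{-i-2}u_j^{(i)}$. ∎

*Proof of Theorem 2.* By continuity in $\theta$, the set
$$
\mathcal A=\bigcap_k\bigcup_N\bigcap_{n\ge N}\{\theta:P_e(G_n,\theta)\le1/k\}
$$
is $F_{\sigma\delta}$, and the same holds for $\mathcal A^*$. Conversely, take $g_j$ and $g_j^*$ from Lemma 3 for given sets $\mathcal A\subseteq\mathcal A^*$. Repeat the proof of Theorem 1(b) with $F_j^*=g_j^*$ and $F_j=\max(g_j,g_j^*)$. ∎

### B. Trees and graphs of bounded degree

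Arbitrary accurate phases require neither cycles nor large degrees. Let $\theta_c=\operatorname{artanh}(1/2)$ be the critical strength of the infinite cubic tree.

**Proposition 3.** *Let $\mathcal A\subseteq(0,\infty)$ be an $F_{\sigma\delta}$ set.*

*(a) There is a sequence of trees for which each detector is accurate exactly on $\mathcal A$.*

*(b) There is a sequence of connected graphs of maximum degree four for which, at each $\theta>\theta_c$, each detector is accurate if and only if $\theta\in\mathcal A$.*

Part (b) uses a theorem of Montanari, Mossel and Sly [13, Theorems 2.4 and 2.5 and Lemma 4.1]. Let $H$ run through cubic edge expanders on $L$ vertices that converge locally to the cubic tree. Typical random cubic graphs provide such a sequence for all large even $L$. Let $\sigma$ be the sign of the total spin, with ties broken fairly. For $\theta>\theta_c$ and any sets $J\subseteq H$ with $|J|/L\to\alpha$,
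$$
\frac1L\sum_{i\in J}X_i-\sigma\alpha\,m(\theta)\to0\quad\text{in probability}.\tag{2}
$$
Here $m$ is the plus-state magnetization of the cubic tree, which is positive and continuous on $(\theta_c,\infty)$.

The convergence in (2) is uniform on compact subsets of $(\theta_c,\infty)$. To see this, write $S_J$ for the sum over $J$. The normalized moments $\mathbb ES_J^2$, $\mathbb ES_JS_H$, $\mathbb ES_H^2$ and $\mathbb ES_H^4$ are monotone in $\theta$ by (F1) and have continuous limits, so they converge uniformly. Hence $(S_J-\alpha S_H)/L$ and $S_H^2/L^2-m^2$ tend to zero uniformly in $L^2$.

*Proof of Proposition 3.* Every real polynomial $D$ with $D(0)=0$ can be written as
$$
D(t)=\sum_rc_r\,(t+t^2+\dots+t^r).
$$
Take two copies of a community $H$. For each $r$, hang $\lfloor|c_r|\sqrt n\rfloor$ paths of $r$ edges on the first copy if $c_r>0$, and on the second if $c_r<0$. Join the copies by a path through all remaining users.

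In (a), $H$ is a single vertex, and we put $m=1$ and $K=0$. In (b), $H$ is a cubic expander as above on $K\sqrt n+O(1)$ vertices, where $K=1+\sum|c_r|$. In this case all paths are attached at distinct vertices, so the maximum degree is four.

By (F2) and (2),
$$
S/\sqrt n=m\big[\sigma_1(K+D_1(t))+\sigma_2(K+D_2(t))\big]+Z+o_P(1).\tag{3}
$$
Here $D_1,D_2\ge0$ and $D_1-D_2=D$, and the community signs $\sigma_1,\sigma_2$ are asymptotically independent and fair. The term $Z$ comes from the joining path and satisfies $\mathbb EZ^2\le(1+t)/(1-t)$. The bracket in (3) has absolute value at least $|D(t)|$, with equality when $\sigma_1\neq\sigma_2$.

Take $g_j$ from Lemma 3. Let $I_j=[1/j,j]$ in (a), and $I_j=[\theta_c+1/j,j]$ in (b). By the Weierstrass theorem there is a polynomial $D^{(j)}$ with $D^{(j)}(0)=0$ such that
$$
\Big|D^{(j)}(\tanh\theta)-\frac1{g_j(\theta)+1/j}\Big|\le1\qquad\text{on }I_j.
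$$
Use $D^{(j)}$ for $n_j\le n<n_{j+1}$. Let the odd numbers $n_j$ grow so fast that the remainder in (3) and $\mathbb E\sigma_1\sigma_2$ tend to zero uniformly on $I_j$, and that the joining path contains at least $2n/3$ users.

If $\theta\in\mathcal A$, then $D^{(j)}(t)\to\infty$. So $|S|/\sqrt n\to\infty$ in probability, and the vote is accurate by Lemma 1.

If $\theta\notin\mathcal A$, then $D^{(j)}(t)$ is bounded along a subsequence. Along it, $\mathbb P(|S|\le B\sqrt n)\ge1/4$ for some $B$. Lemma 2(b), applied to alternate users of the joining path, shows that the MAP detector is not accurate. ∎

### C. Networks with many transitions

Let $\gamma=\gamma(2,0,p)$ be the constant of Lemma 2(b), and fix $0<\varepsilon<\gamma$. A $\preceq$-chain of $2M$ networks has *$M$ relapses* if $P_e\le\varepsilon$ at its odd positions and $P_e^*\ge\gamma$ at its even positions. In each relapse both detectors go from good to bad. Theorem 3 gives $M=O(\sqrt n)$.

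**Proposition 4.**

*(a) For every $\theta>0$ there is $c>0$ such that, for all large odd $n$, some increasing chain of forests on $n$ users has at least $c\sqrt n$ relapses at strength $\theta$.*

*(b) For every $0<a<b$ there is $c>0$ such that, for all large odd $n$, some planar graph on $n$ users has at least $n^c$ relapses as $\theta$ increases through $[a,b]$.*

*Proof of (a).* Fix two users $u,v$, and let $L=\lceil K\sqrt n\rceil$ and $M=\lfloor n/(4L)\rfloor$. At step $j\le2M$, attach $L$ isolated users as leaves to $u$ if $j$ is odd, and to $v$ if $j$ is even. At least $n/4$ users remain isolated throughout.

Given $X_u$ and $X_v$, the variance of $S$ is at most $n$. After an odd step its conditional mean has absolute value at least $tK\sqrt n$. Chebyshev's inequality and Lemma 1 give
$$
P_e\le\frac4{t^2K^2}+e^{-\rho^2t^2K^2/8},
$$
which is at most $\varepsilon$ for large $K$.

After an even step, the conditional mean vanishes when $X_u\neq X_v$. So $\mathbb P(|S|\le2\sqrt n)\ge3/8$, and Lemma 2(b) applies to the isolated users. ∎

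For (b) we replace each step by gates that open sharply at a chosen strength. The gates use the diamond recursion of hierarchical lattices [14], in the manner of Moore–Shannon amplification [15].

*Proof of (b).* Let $M$ be large, and put $\theta_j=a+j(b-a)/(2M+1)$ for $0\le j\le2M$.

**Step 1: gates.** Summing over the inner spins of a two-terminal graph leaves an effective coupling $J$ between its terminals, whose correlation is $\tanh J$. Couplings add in parallel, and correlations multiply in series. So $r$ parallel paths of $\ell\ge2$ edges have coupling $rJ_\ell(\theta)$, where $J_\ell=\operatorname{artanh}t^\ell$. Four copies of a two-terminal graph arranged in a diamond turn $J$ into
$$
\psi(J)=\log\cosh2J .
$$

The increasing, strictly convex function $\psi$ has $\psi(0)=\psi'(0)=0$ and one positive fixed point $J_*$. The slope of its chord from $J$ to $J_*$ increases with $J$ and equals one at $J=0$. So while $J\ge J_*/2$, each iteration multiplies $|J-J_*|$ by at least a constant greater than one. For $J\le J_*/2$, each iteration multiplies $J$ by at most a constant less than one.

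Choose $\ell=O(\log M)$ with $\ell\ge2$ and $J_\ell(b)\le M^{-2}$. Since $\operatorname{artanh}(x)/x$ is increasing, there is $c_1=c_1(a,b)>0$ with
$$
\frac{J_\ell(\theta_j)}{J_\ell(\theta_{j-1})}\ge\frac{\tanh\theta_j}{\tanh\theta_{j-1}}\ge1+\frac{4c_1}M .
$$
Let $r_j=\lceil(1+c_1/M)J_*/J_\ell(\theta_j)\rceil$, which is $M^{O(1)}$. For large $M$,
$$
r_jJ_\ell(\theta_j)\ge(1+c_1/M)J_*,\qquad r_jJ_\ell(\theta_{j-1})\le(1-c_1/M)J_* .
$$

Now apply $O(\log M)$ diamond iterations to $r_j$ parallel paths. The result is a series-parallel gate $\Gamma_j$ with at most $M^C$ vertices, where $C=C(a,b)$. Its terminal correlation is at most $M^{-6}$ for $\theta\le\theta_{j-1}$, and at least $1-M^{-6}$ for $\theta\ge\theta_j$.

**Step 2: the network.** Take $M=\lceil n^c\rceil$ with $c=1/(2C+12)$, and let $L=\lfloor\sqrt n/M^3\rfloor$. For each $1\le j\le2M$, take a batch of $M^4$ stars with $L$ leaves each. Join each center, through its own copy of $\Gamma_j$, to a user $u$ if $j$ is odd and to a user $v$ if $j$ is even. Leave all other users isolated.

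This graph is planar. Its gates contain $o(\sqrt n)$ users, and its stars contain $o(n)$ users.

Consider the strength $\theta_j$. By (F2), the terminal products of the gates are independent. With probability $1-O(1/M)$, they can be coupled to equal $1$ in batches $1,\dots,j$ and independent fair signs in the later batches. Those fair signs contribute variance at most $2M^5L^2=o(n)$ to $S$. Therefore, uniformly in $j$,
$$
S=tM^4L\big(\lceil j/2\rceil X_u+\lfloor j/2\rfloor X_v\big)+S_{\rm iso}+o_P(\sqrt n),
$$
where $S_{\rm iso}$ is the sum over the isolated users.

We have $M^4L/\sqrt n\to\infty$. So for odd $j$, Lemma 1 gives $P_e\to0$. For even $j$, the first term vanishes with probability $1/2$. Then $\mathbb P(|S|\le2\sqrt n)\ge1/4$ for large $n$, and Lemma 2(b) applies to the isolated users. ∎

## V. Numerical Results

The table evaluates the closed form in Proposition 1. For comparison it also lists the empty-graph limit $\frac2\pi\arcsin\sqrt p$ from [1].

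| $p$ | 0.01 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|
| tree, $\theta\ne\frac12\log3$ | 0 | 0 | 0 | 0 |
| tree, $\theta=\frac12\log3$ | 0.032 | 0.102 | 0.147 | 0.184 |
| empty graph | 0.064 | 0.205 | 0.295 | 0.369 |

At its one bad strength, the tree makes about half as many errors as a network with no edges. The failure occupies a window of width of order $n^{-1/2}$. Indeed, at $t=1/2+x/\sqrt n$ the same calculation gives
$$
\lim P_e=\tfrac12\,\mathbb E\,Q\Big(\kappa\,\big|x/7+\sqrt{57/56}\,Z\big|\Big),\qquad Z\sim N(0,1).
$$

## VI. Conclusion

The single critical strength of the complete graph does not extend to general networks. Once detection has been accurate, stronger ties can raise the limiting error to $1/4$ but no further. Below that ceiling every Baire class one pattern occurs, and the vote and the MAP detector can be prescribed separately, subject only to their order. For finite networks that gain edges, the largest number of relapses has order $\sqrt n$.

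Two questions remain open. When the graph is fixed and only $\theta$ varies, we have placed the largest number of relapses between $n^c$ and $C\sqrt n$, but have not determined the exponent. Also, Theorem 3 concerns the vote, and we do not know whether the MAP error on its own obeys the same bound.
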